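# Local Projections vs. VARs: The Bias-Variance Frontier Over All DGPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation studies rank a few impulse response estimators on a finite list of data generating processes (DGPs). We ask which of *all* estimators is most precise, given a bound on bias that holds in *all* DGPs with an observed, standardized shock. The answer is the Vector Autoregression (VAR) estimate, clipped to a band around an exactly unbiased Local Projection (LP). Its bias bound holds in finite samples, and its variance is asymptotically minimal at stationary or cointegrated Gaussian VARs. The frontier has a closed form. The key step shows that stationary ergodic errors can reweight the distribution of the Hausman statistic arbitrarily. With weight $\omega$ on squared bias, the optimal half-width of the band, in Hausman standard errors, is Huber's robustness constant for contamination rate $\omega$.

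## 1 Introduction

Macroeconomists usually estimate impulse responses by LPs (Jordà, 2005) or by VARs (Sims, 1980). Li, Plagborg-Møller, and Wolf (2024, henceforth LPW) compare seven variants of these methods on 6,000 empirically calibrated DGPs. Their loss function puts weight $\omega$ on squared bias and $1-\omega$ on variance. Bias-corrected LP wins when $\omega$ is near one, and VAR methods win almost everywhere else.

LPW describe their estimators as tracing out a bias-variance frontier. But a finite menu of estimators cannot locate that frontier. Nor can a finite list of DGPs certify low bias, since the case for LP is that it works in DGPs nobody put on the list. How much of the VAR's precision survives a bias guarantee that covers every DGP? And which estimator delivers it?

This paper answers both questions for observed shock identification. We measure bias by its worst case over all DGPs in which the shock has conditional mean zero and variance one. We measure variance where the VAR has its strongest claim, at correctly specified Gaussian VARs, possibly with unit roots. Let $V_{\rm LP}$ and $V_{\rm VAR}$ be the asymptotic variances of the efficient versions of the two methods, and let $\sigma_H^2=V_{\rm LP}-V_{\rm VAR}$. We draw four lessons.

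1. In large samples, every estimator with bias at most $b/\sqrt T$ equals LP, plus a correction of size at most $b/\sqrt T$, plus pure noise. This holds even if the bias bound is imposed only on DGPs with strictly stationary, ergodic errors.

2. The smallest asymptotic variance compatible with this bound is $V_{\rm VAR}+\sigma_H^2\,\rho(b/\sigma_H)$, where, for $Z\sim N(0,1)$,
$$\rho(c)\equiv E(|Z|-c)_+^2=2\{(1+c^2)\Phi(-c)-c\phi(c)\}.$$
It is attained by clipping the VAR estimate to a band around LP. Tolerating a bias of one Hausman standard error preserves 85% of the VAR's variance advantage.

3. The optimal band solves the equation of Huber (1964), with $\omega$ as the contamination rate. Neither LP nor VAR is optimal for any $\omega\in(0,1)$.

4. If precision is instead measured by average mean squared error across locally misspecified DGPs, one should clip the Bayes estimate.

**Literature.** Schorfheide (2005) and Montiel Olea, Plagborg-Møller, Qian, and Wolf (2024) analyze direct and iterated estimators under local, linear misspecification. Nemtyrev and Boldea (2026) and Chen, Pesavento, and Vonnák (2026) choose weights for averaging LP and VAR. Montiel Olea and Zubova (2026) compute approximately minimax combinations in a Gaussian model. Relative to this work, we allow nonlinear and non-local misspecification, bound the bias in finite samples, and solve for the optimum among all estimators in closed form.

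Clipping itself is old. It is the limited translation, or soft thresholding, rule of Efron and Morris (1971). Bickel (1984) and Armstrong, Kline, and Sun (2023), our closest predecessors, find it *nearly* optimal for related risk criteria in the Gaussian shift model. For our criterion it is strictly suboptimal in that model. Our contribution is the lower bound showing that it becomes *exactly* optimal over general time series.

Our unbiased LP combines two known ideas: adjusting outcomes by forecasts based on past data (Bojinov and Shephard, 2019), and controlling for future shocks (Teulings and Zubanov, 2014; Breitung and Brüggemann, 2023). Liang and Recht (2023) give a related unbiased estimator for linear systems.

**Outline.** Section 2 presents an example. Sections 3 and 4 define the DGPs and estimators. Section 5 contains the results, and Section 6 concludes. The appendices give implementation details and proofs.

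## 2 The bias-variance trade-off

This section uses LPW's analytical example to show why the usual local analysis does not answer our question.

### 2.1 Illustrative example

**Model.** Let
$$y_t=y_{t-1}+\varepsilon_t+\tau\varepsilon_{t-1}+\alpha T^{-1/2}\varepsilon_{t-2}+e_t,$$
where the observed shock $\varepsilon_t\sim N(0,1)$ and the unobserved $e_t\sim N(0,\sigma^2)$ are independent white noise. Fix a horizon $h\ge2$.

**Estimators.** Let $\hat\beta$ be an LP that controls for the shocks arriving after date $t$. Let $\hat\delta$ be the one-lag VAR estimate that treats the shock as unforecastable. Section 4 defines both. By Lemma 1 below, their asymptotic variances are $V_{\rm LP}=(h+1)\sigma^2$ and $V_{\rm VAR}=2\sigma^2$. The variances of LPW's versions exceed these by $1+(h-1)(1+\tau)^2$ and $(1+\tau)^2$, respectively. The Hausman contrast $H_T=\sqrt T(\hat\beta-\hat\delta)$ converges to $H\sim N(\alpha,\sigma_H^2)$, independently of the VAR estimate.

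**Trade-off.** An estimator $\hat\beta+T^{-1/2}g(H_T)$ has asymptotic bias $Eg(H)$. Write $\operatorname{clip}_b(u)=\max\{-b,\min\{u,b\}\}$, and consider
$$g_1(H)=-\operatorname{clip}_b(H),\qquad g_2(H)=-b\exp(\tfrac12)\sin(H/\sigma_H).$$
Both rules have absolute bias at most $b$ for every $\alpha$, since $Eg_2(H)=-b\sin(\alpha/\sigma_H)$. At $\alpha=0$ and $b=\sigma_H/2$, the first has variance $V_{\rm VAR}+0.42\sigma_H^2$. The second has variance $V_{\rm VAR}+0.29\sigma_H^2$. Within this model, then, the oscillating rule beats clipping.

### 2.2 Outlook

The oscillating rule strays further than $b$ from LP and relies on Gaussian noise to average out its excursions. This works because misspecification only shifts the mean of $H$.

Stationarity does not guarantee that property. Imagine computing $H_T$ on a rolling window, in an economy that nudges each new observation to make up for the one leaving the window. The statistic can then linger near any chosen value. Our main task is to build such DGPs without disturbing the shock, and without leaving any other trace that an estimator could exploit.

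## 3 Data generating processes

We observe $w_t=(\varepsilon_t,\bar w_t')'$ for $t=1,\dots,T$, and set $w_t=0$ for $t\le0$. The outcome $y_t$ is an element of $\bar w_t\in\mathbb R^n$, and $\mathcal F_t=\sigma(w_1,\dots,w_t)$. The horizon $h$ and lag length $p$ are fixed, with $h>p\ge1$. Let $N=T-h$.

### 3.1 DGPs for evaluating bias

Let $\mathcal P_T$ contain all distributions of the sample that have finite fourth moments and satisfy
$$E(\varepsilon_t\mid\mathcal F_{t-1})=0,\qquad E(\varepsilon_t^2\mid\mathcal F_{t-1})=1.\tag{1}$$
The estimand is the population LP coefficient
$$\theta(P)=\frac1N\sum_{t=1}^NE_P(\varepsilon_ty_{t+h}).$$
The class allows nonlinearities, breaks, and any degree of persistence. It contains all of LPW's observed shock DGPs, in which $\theta(P)$ is the structural impulse response.

### 3.2 DGPs for evaluating precision

The *reference DGP* $P_0$ is a Gaussian VAR($p$), written in error correction form:
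$$\Delta\bar w_t=\Gamma x_{1,t}+e_t,\qquad x_{1,t}=(\varepsilon_t,\dots,\varepsilon_{t-p},\ \bar w_{t-1}'B,\ \Delta\bar w_{t-1}',\dots,\Delta\bar w_{t-p+1}')'.\tag{2}$$
Here $\eta_t=(\varepsilon_t,e_t')'$ is i.i.d. $N(0,\operatorname{diag}(1,\Sigma))$, with $\Sigma$ positive definite. The $n\times r$ matrix $B$ has full column rank, and $0\le r\le n$.

Fix $q\ge h$ and collect omitted lags in
$$x_{2,t}=(\varepsilon_{t-p-1},\dots,\varepsilon_{t-q},\ \Delta\bar w_{t-p}',\dots,\Delta\bar w_{t-q+1}')'.$$
Then $x_t=(x_{1,t}',x_{2,t}')'$ follows a VAR(1) driven by $(\varepsilon_t,e_{t-1})$, which we assume is stable. The data thus have $n-r$ stochastic trends, and $r=n$ is the stationary case.

Under any DGP, $e_t$ denotes the residual in (2). The *local DGP* $P_a$ sets
$$e_t=T^{-1/2}Ax_t+\tilde e_t,$$
with $(\varepsilon_t,\tilde e_t')'$ i.i.d. $N(0,\operatorname{diag}(1,\Sigma))$. We partition $a=\operatorname{vec}(A)=(a_1',a_2')'$ conformably with $x_t$. The VAR($p$) is correctly specified when $a_2=0$.

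### 3.3 Criteria

For any sequence of estimators $\hat\theta$, define
$$\operatorname{aBias}(\hat\theta)=\limsup_{T\to\infty}\sqrt T\sup_{P\in\mathcal P_T}|E_P\hat\theta-\theta(P)|,\qquad \operatorname{aVar}(\hat\theta)=\sup_{a:\,a_2=0}\limsup_{T\to\infty}T\operatorname{Var}_a(\hat\theta).$$
Moments that do not exist count as infinite. The supremum in aVar removes the advantage of estimators that guess $\Gamma$.

The lower bounds need only a small part of $\mathcal P_T$. Let $\mathcal S_T\subset\mathcal P_T$ contain the DGPs (2) in which $\eta_t$ is strictly stationary and ergodic, and $\varepsilon_t$ is standard normal and independent of the past. In these DGPs, $E(\varepsilon_ty_{t+h})$ does not depend on $t$. **All results below remain true if aBias is defined with $\mathcal S_T$ in place of $\mathcal P_T$.**

## 4 Estimation methods

**Real-time LP.** Let $\tilde m_t$ be a forecast of $y_{t+h}$, and let $\tilde\theta_{j,t}$ be a preliminary estimate of the response at horizon $j$. Both use only data through date $t-1$. Appendix A gives the formulas. Define
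$$\hat\beta=\frac1N\sum_{t=1}^N\Big[\tilde\theta_{h,t}+\varepsilon_t\Big(y_{t+h}-\tilde m_t-\sum_{j=0}^h\tilde\theta_{h-j,t}\,\varepsilon_{t+j}\Big)\Big].\tag{3}$$

**VAR.** Regress $\bar w_t$ on a constant, $\varepsilon_t$, and $p$ lags of $w_t$ in levels. Let $\hat\delta$ be the implied response of $y_{t+h}$ to $\varepsilon_t$, with later shocks set to zero.

**Clipping.** For any estimator $\check\theta$ and any $b\ge0$, let
$$[\check\theta]_b=\hat\beta+T^{-1/2}\operatorname{clip}_b\big(\sqrt T(\check\theta-\hat\beta)\big).$$
This is the point closest to $\check\theta$ in the band $\hat\beta\pm b/\sqrt T$. The clipped VAR $[\hat\delta]_b$ requires no knowledge of $(\Gamma,B,\Sigma,r)$.

**Proposition 1.** *For every $T>h$ and $P\in\mathcal P_T$, we have $E_P\hat\beta=\theta(P)$. Hence $|E_P[\check\theta]_b-\theta(P)|\le b/\sqrt T$ for any estimator $\check\theta$.*

*Proof.* See Appendix B.2.

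Unlike the correction of Herbst and Johannsen (2024), this result involves no expansion and no stationarity assumption.

**Large-sample notation.** Let $M=\lim_{t\to\infty}E_0(x_tx_t')$. The score and information for $a$ are
$$S_T=T^{-1/2}\sum_{t=1}^Tx_t\otimes\Sigma^{-1}e_t,\qquad J=M\otimes\Sigma^{-1}.$$
Let $\theta_j$ and the row vector $\Psi_j$ be the responses of $y_{t+j}$ to $\varepsilon_t$ and $e_t$ in (2). Let $\iota_j$ select $\varepsilon_{t-j}$ from $x_t$. Define
$$\ell=\sum_{j=0}^h\iota_j\otimes\Sigma\Psi_{h-j}',\qquad v=\begin{pmatrix}v_1\\0\end{pmatrix},\qquad v_1=J_{11}^{-1}(J\ell)_1.$$
Then $J(\ell-v)=(0',\lambda')'$ for some vector $\lambda$. Lemma 1 shows that LP and VAR behave like $\ell'S_T$ and $v'S_T$. Their asymptotic variances are
$$V_{\rm LP}=\ell'J\ell=\sum_{j=0}^h\Psi_j\Sigma\Psi_j',\qquad V_{\rm VAR}=v'Jv,$$
and the VAR's asymptotic bias under $P_a$ is $-\lambda'a_2$. We assume $\sigma_H^2\equiv V_{\rm LP}-V_{\rm VAR}>0$, since otherwise there is no trade-off.

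## 5 Results

### 5.1 Every estimator with bounded bias is a bounded correction of LP

A bias bound restricts the *mean* of $\hat\theta-\hat\beta$. Our main result is that it also restricts the *conditional* mean, at almost every value of the sufficient statistic.

**Proposition 2.** *Suppose $\operatorname{aBias}(\hat\theta)\le b$ and $\operatorname{aVar}(\hat\theta)<\infty$. Every subsequence has a further subsequence along which, under every $P_a$,*
$$\big(\sqrt T(\hat\theta-\hat\beta),\,S_T\big)\xrightarrow{d}(D,S),\qquad S\sim N(Ja,J).$$
*The conditional law of $D$ given $S$ does not depend on $a$, and*
$$|E(D\mid S)|\le b\quad\text{almost surely}.$$

*Proof.* See Appendix B.3.

The estimator need not be smooth, regular, or a function of the LP and VAR estimates. The remainder $D-E(D\mid S)$ adds variance without affecting bias, so only corrections bounded by $b$ are of use. In particular, the oscillating rule of Section 2 has worst-case bias $1.65b$, not $b$.

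### 5.2 The clipped VAR attains the frontier

**Proposition 3.** *For every $b\ge0$,*
$$\min\{\operatorname{aVar}(\hat\theta):\operatorname{aBias}(\hat\theta)\le b\}=V_{\rm VAR}+\sigma_H^2\,\rho(b/\sigma_H),$$
*and $[\hat\delta]_b$ attains the minimum.*

*Proof.* See Appendix B.4.

The same estimator is optimal at all reference DGPs at once. Its downside under misspecification is limited. Since $u-\operatorname{clip}_b(u)$ is 1-Lipschitz, its asymptotic variance under any $P_a$ is at most $V_{\rm LP}$.

We can now solve the analogue of LPW's choice problem.

**Corollary 1.** *Let $\omega\in(0,1)$, and let $c>0$ solve*
$$\frac{2\phi(c)}{c}-2\Phi(-c)=\frac{\omega}{1-\omega}.\tag{4}$$
*Among all estimators, $\omega\operatorname{aBias}^2+(1-\omega)\operatorname{aVar}$ is minimized by $[\hat\delta]_{c\sigma_H}$. The minimum is $(1-\omega)\{V_{\rm VAR}+2\Phi(-c)\sigma_H^2\}$.*

*Proof.* See Appendix B.4.

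Equation (4) is the one that determines Huber's minimax location estimator at contamination rate $\omega$. Its solution does not depend on the horizon, lag length, or persistence.

| Weight $\omega$ on squared bias | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Half-width $c$, in Hausman standard errors | 1.14 | 0.77 | 0.44 | 0.20 | 0.08 |
| Share of VAR's variance advantage kept, $1-\rho(c)$ | 0.89 | 0.75 | 0.53 | 0.29 | 0.12 |
| Probability that a correct VAR is left unclipped | 0.75 | 0.56 | 0.34 | 0.16 | 0.06 |

**Table 1:** Optimal bands implied by (4).

In practice $\sigma_H$ must be estimated. A bounded, consistent estimate $\hat\sigma_H$ leaves aVar unchanged, and the finite-sample bias bound becomes $cE_P(\hat\sigma_H)/\sqrt T$. Moreover, $E_P(\hat\sigma_H)\to\sigma_H$ along DGPs whose likelihood ratios relative to $P_0$ are uniformly bounded. These are the only DGPs that our lower bound uses.

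### 5.3 If the VAR is thought to be misspecified, clip the Bayes estimate

LPW average performance across DGPs that are not finite-order VARs. To mimic this locally, let $\pi$ be any distribution of $a_2$ with finite second moments. Define, as an outer integral if necessary,
$$\operatorname{aMSE}_\pi(\hat\theta)=\int\sup_{a_1}\limsup_{T\to\infty}TE_a\{\hat\theta-\theta(P_a)\}^2\,d\pi(a_2).$$
Let $\hat a_2$ be $\sqrt T$ times the vectorized least-squares coefficients on $x_{2,t}$, when these regressors are added to the VAR. Its limit is $\xi\sim N(a_2,(J^{-1})_{22})$. With $a_2\sim\pi$, put $\mu=\lambda'a_2$ and $\hat\mu(\xi)=E(\mu\mid\xi)$. The Bayes estimator is
$$\hat\theta_\pi=\hat\delta+T^{-1/2}\hat\mu(\hat a_2).$$
For Gaussian $\pi$, this is the large-sample form of a Bayesian VAR that shrinks the lags beyond $p$.

**Proposition 4.** *Among estimators with $\operatorname{aBias}\le b$ and $\operatorname{aVar}<\infty$, the minimum of $\operatorname{aMSE}_\pi$ is*
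$$V_{\rm VAR}+E\{\hat\mu(\xi)-\mu\}^2+E\big(|\lambda'\xi-\hat\mu(\xi)|-b\big)_+^2,\tag{5}$$
*and $[\hat\theta_\pi]_b$ attains it.*

*Proof.* See Appendix B.4.

The first two terms are the unconstrained Bayes risk, so the third is the exact price of the bias guarantee. Limited translation is thus exactly optimal for every such prior.

### 5.4 Discussion: should we pretest?

LPW ask whether the data can guide the choice of estimator. Consider reporting the VAR unless a 10% Hausman test rejects, and LP otherwise. By Propositions 1 and 2, this rule has worst-case bias exactly $1.645\sigma_H$. Its aVar is $V_{\rm VAR}+0.44\sigma_H^2$. Clipping at $b=\sigma_H/2$ gives the smaller variance $V_{\rm VAR}+0.42\sigma_H^2$, with less than a third of the worst-case bias.

## 6 Conclusion and directions for future research

We derived the bias-variance frontier for impulse response estimation when bias is evaluated over all DGPs. A researcher should compute her preferred VAR or Bayesian estimate, and then move it the shortest distance needed to enter a band around LP. Her preferences matter only through the width of the band.

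The results have three limitations. First, the least favorable DGPs are stationary but nonlinear, with dependence over spans of order $T$. Section 2 shows that confining attention to a local linear family lowers the frontier, and intermediate classes remain open. Second, the finite-sample guarantee uses the known mean and variance of the shock in (1). We have not treated IV or recursive identification. Third, optimality is asymptotic, for fixed horizons and Gaussian reference DGPs. We have not measured the small-sample variance cost of the real-time forecasts, and LPW's simulation design would be a natural place to do so.

## Appendix A. Details on estimation procedures

For $0\le j\le h$, set $\tilde\theta_{j,t}=0$ if $t\le h+1$, and otherwise
$$\tilde\theta_{j,t}=\frac1{t-h-1}\sum_{s=1}^{t-h-1}\varepsilon_s(y_{s+j}-y_{s-1}).$$
Let $z_t=(w_{t-1}',\dots,w_{t-p}')'$ and $Y_t=y_{t+h}-y_{t-1}$. Let $\mathcal I_t$ contain the dates $1\le s<t$ with $s\equiv t \pmod{h+1}$. The forecast is
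$$\tilde m_t=y_{t-1}+z_t'\Big(I+z_tz_t'+\sum_{s\in\mathcal I_t}z_sz_s'\Big)^{-1}\sum_{s\in\mathcal I_t}z_sY_s.$$
These choices keep the proofs short. Proposition 1 holds for any $\mathcal F_{t-1}$-measurable choices that make the terms of (3) integrable.

We use the following deterministic bound (Vovk, 2001, Theorem 1; see also Azoury and Warmuth, 2001). For any finite sequence $(z_i,Y_i)$ and any vector $\gamma$, the predictions $\hat Y_i=z_i'(I+\sum_{s\le i}z_sz_s')^{-1}\sum_{s<i}z_sY_s$ satisfy
$$\sum_i(Y_i-\hat Y_i)^2\le\sum_i(Y_i-\gamma'z_i)^2+|\gamma|^2+\big(\max_iY_i^2\big)\log\det\Big(I+\sum_iz_iz_i'\Big).\tag{6}$$

## Appendix B. Proofs

### B.1 Auxiliary lemmas

**Lemma 1.** *The matrix $J$ is positive definite, and for every $a$:*

1. *$\log(dP_a/dP_0)=a'S_T-\frac12a'Ja+o_p(1)$ under $P_0$, and $S_T\xrightarrow{d}N(Ja,J)$ under $P_a$.*
2. *$\sqrt T\{\theta(P_a)-\theta_h\}\to\ell'Ja$.*
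3. *Under $P_a$, $\sqrt T(\hat\beta-\theta_h)=\ell'S_T+o_p(1)$, and $T\{\hat\beta-\theta(P_a)\}^2$ is uniformly integrable.*
4. *Under $P_a$, $\sqrt T(\hat\delta-\theta_h)=v'S_T+o_p(1)$ and $\hat a_2=(J^{-1}S_T)_2+o_p(1)$.*

*Proof.* The elements of $x_t$ are linearly independent combinations of $(\varepsilon_t,w_{t-1},\dots,w_{t-q})$. For $t>q$, the covariance matrix of the latter given $\mathcal F_{t-q-1}$ is fixed and positive definite. Hence $M$ and $J$ are positive definite.

*Part 1.* The log likelihood ratio equals $a'S_T-\frac12a'(T^{-1}\sum_tx_tx_t'\otimes\Sigma^{-1})a$. Apply the law of large numbers, the martingale central limit theorem, and Le Cam's third lemma. In particular $P_a$ is contiguous to $P_0$, so the $o_p(1)$ claims need only be checked under $P_0$.

*Part 2.* Iterating (2) gives, for a fixed vector $\gamma$,
$$y_{t+h}=m_t+\sum_{j=0}^h(\theta_{h-j}\varepsilon_{t+j}+\Psi_{h-j}e_{t+j}),\qquad m_t=y_{t-1}+\gamma'z_t.\tag{7}$$
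Therefore
$$\sqrt T\{\theta(P_a)-\theta_h\}=\sum_{j}\Psi_{h-j}A\,E_a(x_{t+j}\varepsilon_t)\to\sum_j\Psi_{h-j}AM\iota_j=\ell'Ja.$$

*Part 3.* Under $P_a$, the transition matrix of $x_t$ is within $O(T^{-1/2})$ of a stable matrix. So $x_t$ and $Y_t$ have uniformly bounded moments of every order. Let $\theta_j^a$ and $\Psi_j^a$ be the true responses under $P_a$, and let $m_t^a=E_a(y_{t+h}\mid\mathcal F_{t-1})$. Then
$$N(\hat\beta-\theta_h^a)=\sum_{t}\sum_{j=0}^h\varepsilon_t\Psi^a_{h-j}\tilde e_{t+j}+\sum_t(m_t^a-\tilde m_t)\varepsilon_t+\sum_{j=0}^h\sum_t(\theta^a_{h-j}-\tilde\theta_{h-j,t})(\varepsilon_t\varepsilon_{t+j}-\mathbf 1\{j=0\}).$$
The first term has variance $N\{V_{\rm LP}+o(1)\}$. Under $P_0$ it equals $\sqrt T\ell'S_T+O_p(1)$. Each remaining sum over $t$ has orthogonal terms, and we show that its second moment is $o(T)$.

The variable $\varepsilon_s(y_{s+j}-y_{s-1})-\theta_j^a$ has bounded variance, is $\mathcal F_{s+h}$-measurable, and has mean zero given $\mathcal F_{s-1}$. Terms more than $h$ periods apart are thus uncorrelated, so $E_a(\tilde\theta_{j,t}-\theta_j^a)^2=O(1/t)$.

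Next apply (6) to each residue class modulo $h+1$, add up, and take expectations. Since $m_t$ and $\tilde m_t$ are $\mathcal F_{t-1}$-measurable,
$$\sum_tE_a(m_t^a-\tilde m_t)^2\le\sum_tE_a(m_t^a-m_t)^2+C+CE_a\Big[\max_tY_t^2\,\log\Big(1+\sum_t|z_t|^2\Big)\Big].$$
The first sum on the right is $O(1)$ by (7). We have $E_a\max_tY_t^4=O(T)$ and $E_a\sum_t|z_t|^2=O(T^3)$. So the last term is $O(T^{1/2}\log T)$ by the Cauchy-Schwarz and Jensen inequalities.

This proves the expansion, and also $TE_a\{\hat\beta-\theta(P_a)\}^2\to V_{\rm LP}$. By parts 1 and 2, the limit law is $N(0,V_{\rm LP})$. Convergence of second moments then implies uniform integrability.

*Part 4.* The VAR regressors are a nonsingular transformation of $(1,x_{1,t},B_\perp'\bar w_{t-1})$, where $B_\perp$ is an orthogonal complement of $B$. The last block is integrated and not cointegrated. By Sims, Stock, and Watson (1990), its coefficients converge at rate $T$, while those on the mean-zero stationary regressors have the same first-order expansion as if the other regressors were omitted. Thus
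$$\sqrt T\operatorname{vec}(\hat\Gamma-\Gamma)=J_{11}^{-1}S_{1,T}+o_p(1).$$
The impulse response is a polynomial in the coefficients. By part 2, its gradient in $\operatorname{vec}(\Gamma)$ is $(J\ell)_1$. The delta method gives the first claim. The same regression argument with $x_t$ in place of $x_{1,t}$ gives the second. ∎

In the next two lemmas, $\mathbb P$ makes the $\eta_t$ i.i.d. $N(0,\operatorname{diag}(1,\Sigma))$, and $\|\cdot\|$ is the $L^2(\mathbb P)$ norm. The first lemma reweights a statistic while preserving the law of the shock. It is a discrete version of the change of measure in Föllmer (1985).

**Lemma 2.** *Let $\mathcal G_t=\sigma(\eta_1,\dots,\eta_{t-1},\varepsilon_t)$. For each $T$, let $X=\sum_{t=1}^LG_te_t$ be a vector of fixed dimension, where $G_t$ is $\mathcal G_t$-measurable, and $L$ and $G_t$ may depend on $T$. Suppose $\sum_tG_t\Sigma G_t'\xrightarrow{p}K$, a constant positive definite matrix. Let $F\ge0$ be bounded and Lipschitz, with mean one under $N(0,K)$.*

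*Then there are probability densities $W\le\sup F$ with $\|W-F(X)\|\to0$, such that under $W\,d\mathbb P$ each $\varepsilon_t$ is standard normal and independent of $\eta_1,\dots,\eta_{t-1}$.*

*Proof.* Let $Q_t=\sum_{s\le t}G_s\Sigma G_s'$. Choose $\kappa_T\uparrow1$ slowly enough that $\mathbb P(\kappa_T^2Q_L\preceq K)\to1$. Put
$$\tilde G_t=\kappa_TG_t\mathbf 1\{\kappa_T^2Q_t\preceq K\},\qquad\tilde X_t=\sum_{s\le t}\tilde G_se_s,\qquad\tilde Q_t=\sum_{s\le t}\tilde G_s\Sigma\tilde G_s'.$$
Since $Q_t$ is increasing, $\tilde Q_t\preceq K$ always. Define
$$W_t=\int F\big(\tilde X_t+(K-\tilde Q_t)^{1/2}\zeta\big)\,dN(0,I)(\zeta),\qquad W=W_L.$$
Then $W_0=1$ and $0\le W_t\le\sup F$.

Given $\mathcal G_t$, the increment $\tilde G_te_t$ is $N(0,\tilde Q_t-\tilde Q_{t-1})$. Hence $E(W_t\mid\mathcal G_t)=W_{t-1}$, and by iteration $E(W\mid\mathcal G_t)=W_{t-1}$. So $W$ is a probability density, and the induced density of $(\eta_1,\dots,\eta_{t-1},\varepsilon_t)$ is $W_{t-1}$. This does not involve $\varepsilon_t$, which proves the claim about the shock.

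Finally, $|W-F(X)|\le C\{|\tilde X_L-X|+\sqrt{\operatorname{tr}(K-\tilde Q_L)}\}\xrightarrow{p}0$, and both variables are bounded. ∎

The DGP in Lemma 2 steers toward a fixed terminal date, so it is not stationary. The next lemma removes that feature. It uses two standard devices, Markov extension and a random shift.

**Lemma 3.** *Let $f$ be Lipschitz, bounded, and bounded away from zero, with mean one under $N(0,J)$. For every $\epsilon>0$ there are $P_T^*\in\mathcal S_T$ whose densities $\Lambda_T=dP_T^*/dP_0$ are uniformly bounded and satisfy*
$$\limsup_{T\to\infty}\|\Lambda_T-f(S_T)\|\le\epsilon.$$

*Proof.* Fix an integer $k\ge2$. Constants $C$ do not depend on $k$ or $T$, and $o(1)$ refers to $T\to\infty$. Let $d=\lceil T/k\rceil$. A *block* consists of $L=k^2d$ dates, divided into $k^2$ *cells* of length $d$.

For an interval of dates $I$, generate $x_t^I$ from $(\eta_s)_{s\in I}$ using (2) and zero initial values. Put
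$$S(I)=T^{-1/2}\sum_{t\in I}x_t^I\otimes\Sigma^{-1}e_t.$$
The cell scores $X_i=S(\text{cell }i)$ are i.i.d. and converge in law to $N(0,J/k)$. They satisfy $\|X_i\|\le Ck^{-1/2}+o(1)$.

*Step 1: reweighting all windows in a block at once.* Let $\bar f$ be the convolution of $f$ with $N(0,J/k)$. Define
$$F(\zeta_1,\dots,\zeta_{k^2})=\frac{\prod_{i=1}^{k^2-k+1}f(\zeta_i+\dots+\zeta_{i+k-1})}{\prod_{i=2}^{k^2-k+1}\bar f(\zeta_i+\dots+\zeta_{i+k-2})}.$$
This function is bounded and Lipschitz. Integrating its last argument against $N(0,J/k)$ turns the last factor of the numerator into the last factor of the denominator, and the two cancel. The same happens with the first argument. By repetition, $F$ has mean one. For $i\le k^2-k$, integrating out all arguments except $\zeta_i,\dots,\zeta_{i+k}$ leaves
$$F_i(\zeta)=\frac{f(\zeta_i+\bar\zeta_i)\,f(\bar\zeta_i+\zeta_{i+k})}{\bar f(\bar\zeta_i)},\qquad\bar\zeta_i=\zeta_{i+1}+\dots+\zeta_{i+k-1}.$$
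Since $|\bar f-f|\le Ck^{-1/2}$, the assumptions on $f$ give
$$F_i\le C,\qquad|F_i(\zeta)-f(\bar\zeta_i)|\le C(|\zeta_i|+|\zeta_{i+k}|+k^{-1/2}).\tag{8}$$

Apply Lemma 2 to $F$ and $X=(X_1,\dots,X_{k^2})$, with $K=I\otimes J/k$, to obtain a density $W$ on the block. Let $\mathcal H_i$ be generated by the $\eta_t$ in cells $i,\dots,i+k$. The other cell scores are independent of $\mathcal H_i$. Weak convergence is uniform over functions with a common bound and Lipschitz constant, so $E\{F(X)\mid\mathcal H_i\}-F_i(X)\to0$ uniformly. Therefore
$$\|E(W\mid\mathcal H_i)-F_i(X)\|\to0.\tag{9}$$

*Step 2: stationarity.* Concatenate a doubly infinite sequence of independent blocks, each with law $W\,d\mathbb P$. Shift time by an independent offset $u$, uniform on $\{0,\dots,L-1\}$. The resulting process is strictly stationary. It is ergodic, because a shift-invariant event has probability zero or one under the i.i.d. block sequence, and this probability is the same for every offset.

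Given $u$ and the past, $\varepsilon_t$ is standard normal by Lemma 2. The same therefore holds given the past alone. Feeding $\eta_1,\dots,\eta_T$ into (2) defines $P_T^*\in\mathcal S_T$.

The map from $(\eta_1,\dots,\eta_T)$ to the data is a bijection. Hence $\Lambda_T=L^{-1}\sum_u\Lambda^{(u)}$, where $\Lambda^{(u)}$ is the density of the window $I_u=\{u+1,\dots,u+T\}$ in the unshifted sequence. A window meets at most two blocks, so $\Lambda_T\le(\sup F)^2$.

*Step 3: the density of a window.* Suppose $I_u$ starts in a cell $i\le k^2-k$. Then it lies within cells $i,\dots,i+k$, and $\Lambda^{(u)}=E(W\mid\eta_t,\,t\in I_u)$. Since $S(I_u)$ is a function of the window, Jensen's inequality, (8), and (9) give
$$\|\Lambda^{(u)}-f(S(I_u))\|\le\|E(W\mid\mathcal H_i)-f(S(I_u))\|\le Ck^{-1/2}+C\|\bar X_i-S(I_u)\|+o(1).$$
Here $\bar X_i=X_{i+1}+\dots+X_{i+k-1}$, and $\bar X_i-S(I_u)$ is a sum of martingale differences. At most $2d+k$ dates enter only one of its two terms. At the common dates, the two versions of $x_t$ differ only through initial values, whose effect decays geometrically from the start of each cell. Thus $\|\bar X_i-S(I_u)\|^2\le C(d+k)/T$. The display is therefore at most $Ck^{-1/2}+o(1)$, uniformly in $u$.

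The remaining offsets form a fraction $1/k$ of the total. Their windows lie within the last $k$ cells of one block and the first $k$ cells of the next. So $\Lambda^{(u)}$ is a product of at most two $\mathbb P$-independent factors. These are conditional expectations of $E(W\mid\mathcal H_{k^2-k})$ and of the next block's $E(W\mid\mathcal H_1)$. By (8) and (9), $\|\Lambda^{(u)}\|\le C+o(1)$.

Averaging over $u$ gives $\limsup_T\|\Lambda_T-f(S_T)\|\le Ck^{-1/2}$. Take $k$ large. ∎

### B.2 Proof of Proposition 1

The $t$-th summand in (3) equals
$$\varepsilon_ty_{t+h}-\tilde m_t\varepsilon_t-\tilde\theta_{h,t}(\varepsilon_t^2-1)-\sum_{j=1}^h\tilde\theta_{h-j,t}\,\varepsilon_t\varepsilon_{t+j}.$$
A ridge hat matrix has norm at most one, so $|\tilde m_t-y_{t-1}|^2\le\sum_{s\in\mathcal I_t}Y_s^2$. The $\tilde\theta_{j,t}$ are quadratic in the data. All terms are therefore integrable. By (1), all but the first have mean zero. The second claim follows from $|[\check\theta]_b-\hat\beta|\le b/\sqrt T$. ∎

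### B.3 Proof of Proposition 2

Let $D_T=\sqrt T(\hat\theta-\hat\beta)$. Since $P_0\in\mathcal S_T$, the assumptions and Lemma 1 imply $\limsup_TE_0D_T^2<\infty$. Pass to a subsequence along which $(D_T,S_T)\xrightarrow{d}(D,S)$ under $P_0$. Then $ED^2<\infty$.

Take $f$, $\epsilon$, and $P_T^*$ as in Lemma 3. By Proposition 1, $E_0(D_T\Lambda_T)$ is $\sqrt T$ times the bias of $\hat\theta$ under $P_T^*$. Thus
$$|E_0\{D_Tf(S_T)\}|\le b+o(1)+\|D_T\|\,\|\Lambda_T-f(S_T)\|.$$
Let $T\to\infty$, using uniform integrability of $D_T$, and then let $\epsilon\to0$. After rescaling $f$, we obtain
$$|E\{Df(S)\}|\le b\,Ef(S)$$
for every positive Lipschitz $f$ that is bounded and bounded away from zero. Such functions approximate any indicator in $L^2(N(0,J))$. Taking the indicators of $\{E(D\mid S)>b\}$ and $\{E(D\mid S)<-b\}$ shows that both events are null.

By Lemma 1 and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_a$ is the limit law under $P_0$ reweighted by $\exp(a'S-\frac12a'Ja)$. This weight depends only on $S$, so the conditional law of $D$ given $S$ is unchanged. ∎

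### B.4 Proofs of Propositions 3 and 4 and Corollary 1

We treat the two propositions together. For Proposition 3, let $\pi$ be the point mass at zero. Then $\mu=\hat\mu=0$ and $\lambda'\xi\sim N(0,\sigma_H^2)$, so (5) equals $V_{\rm VAR}+\sigma_H^2\rho(b/\sigma_H)$.

**Lower bound.** We may assume $\operatorname{aVar}(\hat\theta)<\infty$. Take a subsequence from Proposition 2, and let $g(S)=E(D\mid S)$, so that $|g|\le b$. Under $P_a$,
$$\sqrt T\{\hat\theta-\theta(P_a)\}\xrightarrow{d}\ell'(S-Ja)+D.$$
Variances and second moments are lower semicontinuous under weak convergence, and conditioning on $S$ cannot increase either. It therefore suffices to bound those of
$$\mathcal E=\ell'(S-Ja)+g(S)=U+\lambda'\xi-\mu+g(S),\qquad U=v'(S-Ja),\quad\xi=(J^{-1}S)_2.$$

For $\kappa\in\mathbb R$, draw $a_2\sim\pi$ and set $a_1=\kappa v_1-J_{11}^{-1}J_{12}a_2$. Then $S_1\sim N(\kappa J_{11}v_1,J_{11})$ is independent of $(\xi,a_2)$, and $(S_1,\xi)$ determines $S$. Hence $E(\mu\mid S)=\hat\mu(\xi)$. Moreover, $U\sim N(0,V_{\rm VAR})$ is the score for $\kappa$.

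Put $R=\lambda'\xi-\hat\mu(\xi)$ and $\chi=R-\operatorname{clip}_b(R)$. Decompose $\mathcal E=\mathcal E^*+\tilde g(S)$, where
$$\mathcal E^*=U+(\hat\mu-\mu)+\chi,\qquad\tilde g(S)=g(S)+\operatorname{clip}_b(R).$$
The three terms of $\mathcal E^*$ are orthogonal, and $E(\mathcal E^*)^2$ equals (5) for every $\kappa$. Their products with $\tilde g$ behave as follows.

- We have $E_\kappa\{(\hat\mu-\mu)\tilde g\}=0$, because $\tilde g$ is a function of $S$.
- We have $\chi\tilde g\ge0$. Indeed, $\chi>0$ implies $\tilde g=g+b\ge0$, and $\chi<0$ implies $\tilde g=g-b\le0$.
- We have $E_\kappa(U\tilde g)=\frac{d}{d\kappa}E_\kappa\tilde g$. Since $|E_\kappa\tilde g|\le2b$, the supremum of this derivative over $\kappa$ is nonnegative.

Hence $\sup_\kappa E_\kappa(\mathcal E^*\tilde g)\ge0$. The inequality
$$E_\kappa\mathcal E^2\ge E(\mathcal E^*)^2+2E_\kappa(\mathcal E^*\tilde g)$$
now gives the bound in Proposition 4. When $\pi$ is the point mass at zero, $E\mathcal E^*=0$. The same inequality then holds with $\operatorname{Var}_\kappa(\mathcal E)$ on the left, which gives the bound in Proposition 3.

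**Attainment.** Proposition 1 gives $\operatorname{aBias}([\hat\theta_\pi]_b)\le b$. The function $\hat\mu$ is continuous, so Lemma 1 implies $\sqrt T(\hat\theta_\pi-\hat\beta)\xrightarrow{d}-R$, jointly with $S_T$. Thus $\sqrt T\{[\hat\theta_\pi]_b-\theta(P_a)\}\xrightarrow{d}\mathcal E^*$, whose law does not depend on $a_1$. This scaled error is within $b$ of that of $\hat\beta$, so its square is uniformly integrable. Its first two moments therefore converge, aVar is finite, and both bounds are attained.

**Corollary 1.** By Proposition 3, it remains to minimize the strictly convex function $\omega c^2+(1-\omega)\rho(c)$ over $c=b/\sigma_H\ge0$. Since $\rho'(c)=-4\{\phi(c)-c\Phi(-c)\}$, the minimizer is positive and satisfies
$$\omega c=2(1-\omega)\{\phi(c)-c\Phi(-c)\},$$
which is (4). Substituting gives $\omega c^2+(1-\omega)\rho(c)=2(1-\omega)\Phi(-c)$. ∎
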